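# ON MINIMAX THEOREMS AND FLAT DISCONTINUITIES

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** M. Sion's minimax theorem [15] concerns convex subsets $M$ and $N$ of linear topological spaces, with $N$ compact. It says that if $f(\mu,\nu)$ is quasi-concave and upper semi-continuous in $\mu$, and quasi-convex and lower semi-continuous in $\nu$, then

$$\sup_{\mu\in M}\ \inf_{\nu\in N} f(\mu,\nu)=\inf_{\nu\in N}\ \sup_{\mu\in M} f(\mu,\nu).$$

Sion also gave an example [15, 3.6] in which the equality is lost because one function $f(\cdot,\nu)$ fails to be upper semi-continuous at one point. He concluded that the semi-continuity leaves little room for weakening.

The theorem has since been extended in many ways (see the survey [14]). H. Brézis, L. Nirenberg and G. Stampacchia [2] required upper semi-continuity only on finite dimensional subspaces. Following Wu [16], M. Geraghty and B.-L. Lin [4], J. Kindler and R. Trost [8], and H. König [11] replaced convexity by connectedness. Some results of this kind allow lower instead of upper semi-continuity in $\mu$. R. Bassanezi and G. Greco [1] moved the semi-continuity to marginal functions, G. Greco and C. Horvath [6] weakened the topological assumptions further, and P. Reny [13] obtained saddle points from his condition of better-reply security. Concave-convex functions need much less. H. Kneser [9] and K. Fan [3] used semi-continuity in one variable only, and V. Perchet and G. Vigeral [12] used none when $f$ is bounded and one of the sets is bounded and finite dimensional.

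As far as we know, none of this work takes account of the *shape* of the set on which semi-continuity fails. Our main result, Theorem 3.4, shows that for the variable $\mu$ only its flat parts matter. Keep all of Sion's hypotheses except upper semi-continuity. Let $k\ge1$, and suppose that the sets $\{\mu: f(\mu,\nu)>c\}$, for $c<\inf\sup f$, have dimension at least $k+1$. Then the minimax equality holds as soon as, for each $\nu$, the set where $f(\cdot,\nu)$ is not upper semi-continuous contains no $k$-simplex. Thus, once these level sets have dimension two, jumps along strictly convex hypersurfaces do no harm. For $k=0$ no condition on dimension is needed, and Sion's theorem is recovered. The dimensions are best possible (3.7), and the same result holds with lower semi-continuity in $\mu$ (3.6).

The difficulty is that the usual arguments work along segments, whereas a function covered by 3.4 may coincide on a segment of $M$ with Sion's counterexample (3.8). The new tool is an intersection theorem, 3.3, which assumes no continuity in $\mu$: if the level sets all have dimension at least $d$, their closures have a common part of dimension at least $d-1$. It also shows that, for level sets with interior points in $\mathbb R^m$, Sion's example is the only obstruction (3.5).

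In §4 semi-continuity is dropped in both variables. There $M$ and $N$ are finite dimensional, no section of $f$ may jump across a piece of a hyperplane, and compactness is replaced by the requirement that the level sets on both sides contain balls from fixed finite families. That theorem does not contain Sion's. It extends to quasi-concave-convex functions the theorem of [12] for two bounded finite dimensional sets.

**2. Notation and definitions.** Throughout, $M$ is a non-empty convex subset of a real linear space, $N$ is a non-empty convex subset of a real linear topological space, and $f$ is a real function on $M\times N$. The functions $f(\cdot,\nu)$ and $f(\mu,\cdot)$ are its *sections*.

2.1. We call $f$ *quasi-concave-convex* if all the sets $\{\mu: f(\mu,\nu)\ge c\}$ and $\{\nu: f(\mu,\nu)\le c\}$ are convex. The sets defined by strict inequalities are then convex too.

2.2. The two sides of the minimax equality are written $\sup\inf f$ and $\inf\sup f$. The first never exceeds the second.

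2.3. A *$k$-simplex* is the convex hull of $k+1$ affinely independent points. A convex set has dimension at least $k$ if it contains a $k$-simplex.

2.4. For a real function $\varphi$ on $M$, let $U(\varphi)$ be the set of $\mu\in M$ such that

$$\limsup_{t\downarrow0}\ \varphi(\mu+t(\mu'-\mu))>\varphi(\mu)\quad\text{for some }\mu'\in M,$$

and let $L(\varphi)=U(-\varphi)$. In any linear topology, $\varphi$ fails to be upper semi-continuous at each point of $U(\varphi)$, and lower semi-continuous at each point of $L(\varphi)$.

2.5. A function $\varphi$ on a subset of $\mathbb R^m$ has a *flat jump* if its domain contains an open ball, divided by a hyperplane through its centre into open halves $B^+$ and $B^-$, such that $\inf_{B^+}\varphi>\sup_{B^-}\varphi$.

2.6. A family $(K_\nu)_{\nu\in N}$ of non-empty convex subsets of $\mathbb R^m$ is *admissible* if $\{\nu: x\notin K_\nu\}$ is convex and closed in $N$ for every $x\in\mathbb R^m$. Its *core* is the convex set $C=\bigcap_\nu\overline{K_\nu}$. For $R\subset\mathbb R^m$ we put

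$$Q(R)=\{\nu: K_\nu\cap R=\emptyset\}.$$

Each $Q(R)$ is closed and convex, hence connected or empty. If $M\subset\mathbb R^m$ and $f$ is quasi-concave-convex and lower semi-continuous in $\nu$, then the sets $\{\mu: f(\mu,\nu)>c\}$ form an admissible family whenever none is empty.

2.7. We write $\operatorname{co}X$ and $\operatorname{int}X$ for the convex hull and the interior of $X$. Two standard facts about a convex set $K\subset\mathbb R^m$ will be used freely.

(a) If $x\in\overline K$ and $x'$ is in the relative interior of $K$, then so is all of $(x,x']$. Also, $K$ and $\overline K$ have the same interior, which is dense in $K$ if it is not empty.

(b) If $m\ge1$ and $x\notin\operatorname{int}K$, then $K$ lies in a closed half-space with $x$ on its boundary.

**3. Minimax theorems for functions semi-continuous in one variable.** In this section $N$ is compact. We reach Theorem 3.4 through three statements on admissible families. The first is essentially known: the use of connectedness goes back to Wu [16], and the cutting of polytopes by hyperplanes is the method of Greco and Horvath [5]. The new steps are 3.2 and 3.3.

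3.1. LEMMA. *Let $(K_\nu)$ be admissible, with core $C$. A convex set $R$ that meets every $K_\nu$ meets $C$. In particular, $C\ne\emptyset$.*

*Proof.* The open sets $\{\nu: x\in K_\nu\}$, $x\in R$, cover $N$. Hence a finite subset of $R$ meets every $K_\nu$. Replacing $R$ by the convex hull of this subset, we may suppose $R$ compact.

Let $H$ be a hyperplane, and let $R^+$, $R^-$ be the parts of $R$ in the two closed half-spaces. If the convex set $K_\nu\cap R$ misses $H$, it lies strictly on one side. Therefore

$$Q(R^+)\cup Q(R^-)=Q(R\cap H),\qquad Q(R^+)\cap Q(R^-)=Q(R)=\emptyset.$$

Since $Q(R\cap H)$ is connected or empty, one of the closed sets $Q(R^\pm)$ is empty. That is, one of $R^\pm$ meets every $K_\nu$.

Bisecting in the coordinate directions in turn, we get a decreasing sequence of compact convex subsets of $R$, with diameters tending to $0$, each meeting every $K_\nu$. Their common point lies in $R\cap C$.

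3.2. LEMMA. *Let $(K_\nu)$ be an admissible family in $\mathbb R^2$ such that every $K_\nu$ has interior points. Then its core contains more than one point.*

*Proof.* Suppose the core is $\{0\}$. By 3.1,

$$Q(R)\ne\emptyset\quad\text{for every convex set $R$ with }0\notin R. \tag{1}$$

We first reduce $N$ to a triangle. Take three closed half-planes whose intersection is $\{0\}$. By (1), applied to their complements, they contain sets $K_{\nu_1}$, $K_{\nu_2}$, $K_{\nu_3}$ respectively. The sets $K_{\lambda_1\nu_1+\lambda_2\nu_2+\lambda_3\nu_3}$, indexed by the points $\lambda$ of the standard triangle, form an admissible family whose core is again $\{0\}$. So we may suppose that $N$ is this triangle, and (1) still holds.

Let $N_0=\{\nu: 0\notin\operatorname{int}K_\nu\}$. For a line $\ell$ through $0$, let $W_\ell$ be the set of $\nu\in N_0$ such that $K_\nu$ meets both open rays of $\ell$ issuing from $0$. Each $W_\ell$ is open in $N_0$. These sets are pairwise disjoint, because a convex set meeting all four rays of two different lines has $0$ in its interior. As $N_0$ has a countable base, $W_\ell=\emptyset$ for some $\ell$. Let $r_1,r_2$ be the open rays of this line, and $G_1,G_2$ the open half-planes it bounds.

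For $i=1,2$ we have $Q(G_i)\subset N_0$. Since $W_\ell$ is empty,

$$Q(G_i)=Q(G_i\cup r_1)\cup Q(G_i\cup r_2).$$

The sets $G_i\cup r_j$ are convex and do not contain $0$, so by (1) both closed sets on the right are non-empty. Their union is connected, so they have a common point. Thus $Q(r_1\cup r_2)$ meets both $Q(G_1)$ and $Q(G_2)$.

The closed sets $Q(G_1)$ and $Q(G_2)$ are disjoint, since no $K_\nu$ lies in $\ell$. They also cover $Q(r_1\cup r_2)$. Indeed, if $K_\nu$ meets both $G_1$ and $G_2$, so does its interior, which then meets $\ell$ in a non-empty open interval. This contradicts the connectedness of $Q(r_1\cup r_2)$.

3.3. THEOREM. *Let $N$ be compact and $(K_\nu)$ an admissible family in $\mathbb R^m$. If every $K_\nu$ has dimension at least $d$, then the core $C$ is non-empty and has dimension at least $d-1$.*

*Proof.* By 3.1 we may suppose that $d\ge2$ and $0\in C$. Assume that the linear span $V$ of $C$ has dimension at most $d-2$.

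For a simplex $\sigma$, the set $\{\nu:\sigma\subset K_\nu\}$ is open, since only the vertices need be tested. By compactness there are $d$-simplices $\sigma_1,\dots,\sigma_p$ such that each $K_\nu$ contains one of them. Let $E_i$ be the $d$-dimensional linear subspace parallel to $\sigma_i$. Its image in $\mathbb R^m/V$ has dimension at least $2$. Hence, among the linear maps $\mathbb R^m\to\mathbb R^2$ vanishing on $V$, those of rank less than $2$ on $E_i$ form a proper algebraic subset. Choose a map $\pi$ outside these $p$ subsets.

The sets $\pi(K_\nu)$ are convex and have interior points. They form an admissible family, because $\{\nu: z\notin\pi(K_\nu)\}=Q(\pi^{-1}(z))$. By 3.2 their core contains a point $z\ne0$. Let $\Delta$ be an open disc about $z$ that does not contain $0$. The convex set $\pi^{-1}(\Delta)$ meets every $K_\nu$, so by 3.1 it meets $C$. This is impossible, as $\pi(C)=\{0\}$.

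3.4. THEOREM. *Let $M$ be convex, $N$ convex and compact, and $f$ a function on $M\times N$, quasi-concave-convex and lower semi-continuous in $\nu$. Suppose that, for some integer $k\ge0$:*

(i) *for each $\nu$, the set $U(f(\cdot,\nu))$ contains no $k$-simplex;*

(ii) *either $k=0$, or the set $\{\mu: f(\mu,\nu)>c\}$ has dimension at least $k+1$ for each $\nu$ and each $c<\inf\sup f$.*

*Then* $\sup\inf f=\inf\sup f$.

*Proof.* Let $c<\inf\sup f$. Put $d=0$ if $k=0$, and $d=k+1$ otherwise. For each $\nu$ there is a $d$-simplex in $M$ on which $f(\cdot,\nu)>c$. By lower semi-continuity at its vertices and quasi-concavity, the same simplex serves for a neighbourhood of $\nu$. So finitely many simplices serve for all of $N$. Let $P$ be the convex hull of their union, and identify the affine hull of $P$ with $\mathbb R^m$. The sets

$$K_\nu=\{\mu\in P: f(\mu,\nu)>c\}$$

form an admissible family and have dimension at least $d$. By 3.3 the core contains a $k$-simplex $\tau$, and $\tau\subset P$. Let $\mu_0$ be its barycentre.

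Fix $\nu$ and let $S=\{\mu\in\tau: f(\mu,\nu)\ge c\}$. Since $\tau\subset\overline{K_\nu}$, 2.7(a) gives $\tau\setminus S\subset U(f(\cdot,\nu))$. If $\mu_0\notin S$, then $\tau\setminus S$ contains a $k$-simplex. This is trivial for $k=0$, and for $k\ge1$ it follows from 2.7(b) in the affine hull of $\tau$. By (i), therefore, $\mu_0\in S$.

Thus $f(\mu_0,\nu)\ge c$ for all $\nu$, and $\sup\inf f\ge c$. As $c<\inf\sup f$ was arbitrary, the theorem follows.

The exceptional set in (i) may vary with $\nu$. For $k=1$ it may be any set without segments, for instance any subset of a countable union of boundaries of strictly convex bodies. The next theorem describes what must happen when the equality fails for level sets of full dimension.

3.5. THEOREM. *Let $M\subset\mathbb R^m$ be convex, $m\ge1$, $N$ convex and compact, and $f$ quasi-concave-convex and lower semi-continuous in $\nu$. Suppose that $\sup\inf f<a<b$ and that $\{\mu: f(\mu,\nu)>b\}$ has interior points for every $\nu$. Then there are an open ball $B\subset M$, a closed half-space $D$ whose boundary $H$ passes through the centre of $B$, and $\nu_0,\nu_1\in N$, such that*

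$$f(\cdot,\nu_0)>b\ \text{ and }\ f(\cdot,\nu_1)\le a\quad\text{on }B\cap D,$$

$$f(\cdot,\nu_0)\le a\ \text{ and }\ f(\cdot,\nu_1)>b\quad\text{on }B\setminus D.$$

*Proof.* The families $K_\nu=\{\mu: f(\mu,\nu)>b\}$ and $K'_\nu=\{\mu: f(\mu,\nu)>a\}$ are admissible, with cores $C\subset C'$. An interior point of $C'$ would lie in every $K'_\nu$, contrary to $\sup\inf f<a$. By 3.3, then, $C$ and $C'$ have the same affine hull, and it is a hyperplane $H$.

Let $x$ be in the relative interior of $C$, and choose $\nu_1$ with $f(x,\nu_1)<a$. By 2.7(b), $K'_{\nu_1}$ lies in a closed half-space with $x$ on its boundary. This half-space contains $C$, so its boundary is $H$. Let $D$ be the opposite closed half-space. The complement of $D$ misses $C'$, so by 3.1 there is $\nu_0$ with $K'_{\nu_0}\subset D$.

The convex set $K'_{\nu_1}\cap H$ does not contain $x$. Hence there is an open ball $B_1$, centred on $H$, such that $B_1\cap H$ lies in $C$ and misses $K'_{\nu_1}$. (Use 2.7(b) in $H$ if $m\ge2$; if $m=1$, then $H=\{x\}$.)

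Every $K_\nu\cap B_1$ has interior points. So the closed sets $Q(B_1\setminus D)$ and $Q(B_1\cap\operatorname{int}D)$ are disjoint. They contain $\nu_0$ and $\nu_1$ respectively, and therefore some $\nu\in[\nu_0,\nu_1]$ lies in neither. For this $\nu$, the interior of $K_\nu\cap B_1$ has points on both sides of $H$, and so meets $H$ in a non-empty relatively open set $W$. By quasi-convexity, $K_\nu\subset K_{\nu_0}\cup K_{\nu_1}$. Hence $W\subset K_{\nu_0}$.

Take an open ball $B$ centred in $W$ with $B\cap H\subset W$. The convex set $\overline{K_{\nu_0}}$ contains $W$ and a point of $\operatorname{int}D$. The convex set $\overline{K_{\nu_1}}$ contains $W$ and a point outside $D$. If $B$ is small enough, it follows that $B\cap D\subset K_{\nu_0}$ and $B\setminus D\subset K_{\nu_1}$. In particular, $B\subset M$. The two remaining inequalities hold because $K'_{\nu_0}\subset D$, while $K'_{\nu_1}$ misses $W\cup\operatorname{int}D$.

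3.6. COROLLARY. *Theorem 3.4 remains true if $U$ is replaced by $L$ in* (i).

*Proof.* Suppose $\sup\inf f<a<b<\inf\sup f$. Construct $P\subset\mathbb R^m$ and $K_\nu$ as in the proof of 3.4, with $c=b$. If $P$ were a single point, we should have $\sup\inf f\ge b$. Hence $m\ge k+1$, even when $k=0$.

If some $K_\nu$ lay in a hyperplane, then moving towards a point of $P$ off that hyperplane would show that $K_\nu\subset L(f(\cdot,\nu))$. This is excluded, because $K_\nu$ contains a $k$-simplex. So every $K_\nu$ has interior points, and 3.5 applies to $f$ on $P\times N$. It gives $B\cap H\subset L(f(\cdot,\nu_0))$. As $B\cap H$ has dimension $m-1\ge k$, this is again excluded.

3.7. REMARK. The dimensions cannot be improved. Sion's example is the function $g$ on $[0,1]\times[0,1]$ that vanishes on $[0,\frac12)\times\{0\}$ and on $[\frac12,1]\times\{1\}$, and equals $1$ elsewhere. For $k\ge1$, take $M=[0,1]^k$, $N=[0,1]$, and $f(\mu,\nu)=g(s,\nu)$, where $s$ is the first coordinate of $\mu$.

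This function is quasi-concave-convex and lower semi-continuous in $\nu$. The sets $U(f(\cdot,\nu))$ and $L(f(\cdot,\nu))$ lie in $\{s=\frac12\}$, so they contain no $k$-simplex. The sets in (ii) have dimension $k$. Yet $\sup\inf f=0$ and $\inf\sup f=1$. For $0<c<1$ their core has dimension $k-1$, so 3.3 is sharp too.

3.8. REMARK. Theorem 3.4 is not a special case of any minimax theorem whose hypotheses are inherited by the compact convex subsets of $M$. Let $M=[0,1]^2$, $N=[0,1]$, and $\mu=(s,t)$. Put $f=0$ if $\nu=0$ and $s+\sqrt t<\frac12$, or if $\nu=1$ and $s-\sqrt t\ge\frac12$. Put $f=1$ elsewhere.

The section $f(\cdot,0)$ is not lower semi-continuous, and $f(\cdot,1)$ is not upper semi-continuous. The discontinuities lie on arcs of parabolas, however, and the hypotheses of 3.4 hold with $k=1$. On the edge $t=0$ the function is $g$, for which the equality fails.

3.9. REMARK. For metrizable $N$, the convexity in $\nu$ in 3.4 may be replaced by the connectedness condition used in [11]. Precisely, let $N$ be a compact connected metrizable space, and suppose that for each $c$ every finite intersection of sets $\{\nu: f(\mu,\nu)\le c\}$ is connected or empty. Each non-empty $Q(R)$ is then the intersection of a downward directed family of continua, and so is connected. The proofs of 3.1–3.4 used convexity in $\nu$ only for this fact and for the reduction to a triangle in 3.2. That reduction is now unnecessary, since $N$ has a countable base.

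**4. Minimax theorems for functions semi-continuous in neither variable.** We now take $M\subset\mathbb R^m$ and $N\subset\mathbb R^n$, where $m,n\ge1$. Neither set need be closed. The plan of passing to one level set after another is that of the elementary proofs of Sion's theorem, such as H. Komiya's [10]. Here the absence of flat jumps supplies both the connectedness and the overlap that the plan requires.

4.1. LEMMA. *Let $M$ and $N$ be open and convex, and let $f$ be quasi-concave-convex, with no section having a flat jump. Put*

$$F(\mu,\nu)=\inf_{r>0}\ \sup\{f(\mu,\nu'):\nu'\in N,\ |\nu'-\nu|<r\}.$$

*Then $F\ge f$, and $F$ is quasi-concave-convex and upper semi-continuous in $\nu$. For a dense set of $\nu$, the section $F(\cdot,\nu)$ has no flat jump.*

*Proof.* Clearly $F\ge f$. Also $F$ is finite, since on a simplex $f(\mu,\cdot)$ is at most its largest value at a vertex. The set $\{\nu: F(\mu,\nu)<c\}$ is the increasing union, over $c'<c$, of the sets $\operatorname{int}\{\nu: f(\mu,\nu)\le c'\}$. It is therefore open and convex, so $F$ is upper semi-continuous and quasi-convex in $\nu$.

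Suppose $F$ is not quasi-concave in $\mu$. Then for some $\mu\in[\mu_0,\mu_1]$ and some $\nu,c,c'$,

$$F(\mu,\nu)<c<c'<\min\{F(\mu_0,\nu),F(\mu_1,\nu)\}.$$

On some open ball $B\subset N$ about $\nu$ we have $f(\mu,\cdot)<c$, and hence $\min_i f(\mu_i,\cdot)<c$. The point $\nu$ is not interior to the convex set $\{f(\mu_i,\cdot)\le c'\}$, so this set lies in a closed half-space $D_i$ with $\nu$ on its boundary. Since $B\subset D_0\cup D_1$, these half-spaces are opposite. On $B\setminus D_0$ we have $f(\mu_0,\cdot)>c'$. On $B\setminus D_1$ we have $f(\mu_1,\cdot)>c'$, and so $f(\mu_0,\cdot)<c$. Thus $f(\mu_0,\cdot)$ has a flat jump, contrary to hypothesis.

Let $X$ be a countable dense subset of $M$. The boundaries of the convex sets $\{f(\mu,\cdot)\le q\}$, for $\mu\in X$ and $q$ rational, are nowhere dense. By Baire's theorem, the points lying on none of them are dense in $N$. Let $\nu$ be such a point. For $\mu\in X$ and rational $q>f(\mu,\nu)$, it is interior to $\{f(\mu,\cdot)\le q\}$. Hence $F(\cdot,\nu)=f(\cdot,\nu)$ on $X$.

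Suppose $F(\cdot,\nu)$ has a flat jump, being greater than $c'$ on $B^+$ and less than $c<c'$ on $B^-$. Then $f(\cdot,\nu)<c$ on $B^-$, and $f(\cdot,\nu)>c'$ on $\operatorname{co}(X\cap B^+)=B^+$. This again contradicts the hypothesis.

4.2. LEMMA. *Let $M$ and $N$ be convex, $F$ quasi-concave-convex and upper semi-continuous in $\nu$, and $a<b$. Call a convex set $V\subset M$* sufficient *if it contains finitely many non-empty open convex subsets of $\mathbb R^m$ such that, for each $\nu$, $F(\cdot,\nu)\ge b$ on one of them. If $V$ is sufficient and a section $\varphi=F(\cdot,\nu_1)$ has no flat jump, then $V\cap\{\varphi>a\}$ is sufficient.*

*Proof.* Let $B_1,\dots,B_p$ be the given subsets of $V$. Fix $s$ with $a<s<b$, and put $S=\{\varphi>s\}$ and $T=\{\varphi>a\}$. Call an index $j$ *good* if $B_j$ meets $S$, and *bad* otherwise. Since $\varphi\ge b$ on some $B_j$, the convex set $S$ has interior points. Hence $B_j\cap\operatorname{int}S\ne\emptyset$ for every good $j$. For $i$ bad and $j$ good, put

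$$D_{ij}=\operatorname{co}(B_i\cup B_j),\qquad G_{ij}=\operatorname{co}(D_{ij}\setminus S),\qquad O_{ij}=\operatorname{int}G_{ij}\cap\operatorname{int}T.$$

The set $D_{ij}$ is open, and $B_i\subset G_{ij}\subset D_{ij}\subset V$.

We claim that $O_{ij}\ne\emptyset$. Otherwise a hyperplane $H$ separates the non-empty open convex sets $\operatorname{int}G_{ij}$ and $\operatorname{int}T$, so that $G_{ij}$ and $T$ lie in opposite closed half-spaces. Points of $D_{ij}$ strictly on the side of $T$ are not in $G_{ij}$, so $\varphi>s$ there. Points of $D_{ij}$ strictly on the other side are not in $T$, so $\varphi\le a$ there. The open convex set $D_{ij}$ has points on both sides, since it contains $B_i$ and $B_j\cap\operatorname{int}S$. It therefore contains a ball centred on $H$, and $\varphi$ has a flat jump. This proves the claim.

The sets $O_{ij}$, together with the sets $B_j\cap\operatorname{int}S$ for good $j$, thus form a finite family of non-empty open convex subsets of $V\cap T$. Fix $\nu\in N$. We show that $F(\cdot,\nu)\ge b$ on one of them.

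The sets

$$E_i=\{z\in[\nu,\nu_1]: F(\cdot,z)\ge b\text{ on }B_i\}$$

are closed and cover the segment. If $\nu\in E_j$ for a good $j$, we are done. Otherwise $\nu$ lies in the union of the $E_i$ with $i$ bad, while $\nu_1$ lies in the union of the $E_j$ with $j$ good. By connectedness there is a point $z\in E_i\cap E_j$ with $i$ bad and $j$ good. Then $F(\cdot,z)\ge b$ on $D_{ij}$. For $\mu\in D_{ij}\setminus S$,

$$b\le F(\mu,z)\le\max\{F(\mu,\nu),\varphi(\mu)\}\qquad\text{and}\qquad\varphi(\mu)\le s<b,$$

so $F(\mu,\nu)\ge b$. By quasi-concavity this inequality holds on $G_{ij}$, and in particular on $O_{ij}$.

4.3. THEOREM. *Let $M\subset\mathbb R^m$ and $N\subset\mathbb R^n$ be convex sets with interior points, and $f$ a quasi-concave-convex function on $M\times N$, no section of which has a flat jump. Suppose that:*

(i) *for each $c<\inf\sup f$ there are finitely many open balls in $M$ such that, for each $\nu$, $f(\cdot,\nu)>c$ on one of them;*

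(ii) *for each $c>\sup\inf f$ there are finitely many open balls in $N$ such that, for each $\mu$, $f(\mu,\cdot)<c$ on one of them.*

*Then* $\sup\inf f=\inf\sup f$.

*Proof.* Suppose $\sup\inf f<a<b<\inf\sup f$. Take the balls given by (i) for $b$ and by (ii) for $a$. Restrict $f$ to $\operatorname{int}M\times\operatorname{int}N$, and form $F$ as in 4.1. Since $F\ge f$, the set $\operatorname{int}M$ is sufficient in the sense of 4.2.

In each of the $r$ balls of (ii), choose by 4.1 a point $\nu_j$ such that $F(\cdot,\nu_j)$ has no flat jump. Then $\min_jF(\mu,\nu_j)\le a$ for every $\mu\in\operatorname{int}M$. But $r$ applications of 4.2 show that

$$\{\mu\in\operatorname{int}M: F(\mu,\nu_j)>a\text{ for }j=1,\dots,r\}$$

is sufficient, and hence not empty. This is a contradiction.

4.4. COROLLARY. *If $M$ and $N$ are bounded, conditions* (i) *and* (ii) *of 4.3 may be replaced by*

$$\inf_\nu\operatorname{vol}\{\mu: f(\mu,\nu)>c\}>0\quad\text{for }c<\inf\sup f,$$

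$$\inf_\mu\operatorname{vol}\{\nu: f(\mu,\nu)<c\}>0\quad\text{for }c>\sup\inf f.$$

*Proof.* By F. John's theorem [7], a convex body in $\mathbb R^m$ contains an ellipsoid whose dilation by the factor $m$ about its centre covers the body. So a convex subset of $M$ of volume at least $\delta>0$ contains an open ellipsoid of volume at least $\delta m^{-m}$. The axes of this ellipsoid are at most the diameter of $M$, so it contains an open ball whose radius $\rho>0$ depends only on $\delta$ and $M$. That ball contains an open ball of radius $\rho/2$ centred at a point of a fixed finite $\rho/2$-net of $M$. This gives (i), and (ii) is obtained in the same way.

A bounded concave-convex function on such sets satisfies these conditions. Its sections are continuous at interior points, so they have no flat jumps. If $c<c'<f(\mu,\nu)$, then $f(\cdot,\nu)>c$ on $\mu+t(M-\mu)$, for a $t>0$ depending only on $c$, $c'$ and $\inf f$. The same argument applies in the other variable. This recovers the case of [12] mentioned in §1.

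4.5. REMARK. Flat jumps cannot be allowed in 4.3, even in one variable. On $[0,1]\times[0,1]$, let $f(\mu,\nu)=\nu$ for $\mu<\frac12$ and $f(\mu,\nu)=1-\nu$ for $\mu\ge\frac12$. All the other hypotheses hold, but $\sup\inf f=0$ and $\inf\sup f=\frac12$.

Nor can the finiteness in (i) and (ii) be omitted. Let $M=N=\{(s,t): s^2+t^2\le2s\}$. Put $h(s,t)=(s^2+t^2)/s$ away from the origin and $h(0,0)=2$. The function $h$ is positive and quasi-convex, with infimum $0$. Hence

$$f(\mu,\nu)=\frac{h(\nu)-h(\mu)}{h(\nu)+h(\mu)}$$

is quasi-concave-convex, with $\sup\inf f=-1$ and $\inf\sup f=1$. Every section is continuous except at one boundary point, and each level set occurring in (i) or (ii) contains a ball. The same example shows that the lower semi-continuity in $\nu$ in 3.4 cannot be given up at even one point of $N$ without some further assumption.
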